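# Worst-Case Convergence of Federated Learning With Unequal Numbers of Local Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Edge devices that train a shared model run at different speeds, so Federated Learning (FL) systems often let each device perform its own number of local iterations. We determine the worst-case loss of this scheme for smooth convex losses with bounded gradient divergence and exact local gradients. The result covers arbitrary iteration counts, data weights and divergences, together with node-specific learning rates and aggregation weights. The upper and lower bounds agree up to a factor logarithmic in the longest local run, in the error floor and in the number of rounds. Neither logarithm can be deleted from the statement. When the learning rate times the iteration count is at most of the order of the inverse smoothness, the bounds agree up to universal constants and have a closed form. In that regime, a threshold rule chooses the iteration counts under a time budget in polynomial time, and its worst-case loss is optimal up to a constant.

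***Index Terms*—** Edge computing, federated learning, heterogeneous systems, convergence analysis, lower bounds.

## I. Introduction

Hospitals and other owners of sensitive data often need a common model but cannot pool their records. In Federated Learning (FL) [2], each work node runs gradient iterations on its own data, and a parameter server combines the results once per round. If every node runs the same number of iterations, the slowest node sets the pace. A natural remedy is to give each node $i$ its own count $\tau_i$.

Cheng, Luo, Xiong and Wu [1] study this remedy in their Asynchronous-Adaptive FL (AAFL) scheme. They consider convex, $\rho_i$-Lipschitz, $\beta_i$-smooth losses with data weights $p_i$, gradient divergences $\delta_i$ and learning rate $\eta$. Their main result, [1, Theorem 2], states that the best global model $w^f$ of $K$ rounds satisfies

$$F(w^f)-F(w^*)\le\sqrt{\frac{I}{K\eta C_\tau}+\frac{B_\tau}{\eta C_\tau}}+B_\tau. \tag{1}$$

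Here $I$ is the initial gap, $\omega$ is an inverse squared distance to the optimum, and

$$B_\tau=\sum_i p_i\rho_i\frac{\delta_i}{\beta_i}\big((1+\eta\beta_i)^{\tau_i}-1\big),\qquad C_\tau=\omega\sum_i p_i\Big(1-\frac{\eta\beta_i}{2}\Big)\tau_i .$$

They then choose the $\tau_i$ by a local search on (1).

This bound decays as $K^{-1/2}$ and grows exponentially in $\tau_i$. Its floor stays positive even when all $\tau_i=1$. For very unequal counts it is also too optimistic, and Section V-A gives an instance on which it fails. We therefore ask what the true worst-case loss of a given schedule is. Our contributions are the following.

- We characterize the worst-case loss of every schedule by an explicit formula, up to a factor $\Lambda=O(\log(2+\beta\max_i\eta_i\tau_i))$ in the floor and in the number of rounds (Theorem 2). The lower bound holds for each given choice of counts, weights and divergences. No Lipschitz assumption is needed.
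- When $\beta\eta_i\tau_i\le4$ for all $i$, we obtain a closed form that is exact up to universal constants (Corollary 1). The rate is $1/K$, and the cost of unequal counts is their absolute deviation from a weighted median.
- In the same regime we solve the time-budget problem of [1], with fixed node speeds, up to a constant factor in polynomial time (Theorem 3).

**TABLE I. Summary of Main Notations**

| Symbol | Meaning |
|---|---|
| $F_i,\ F,\ f$ | Local loss, global loss, gap $F-F(w^*)$ |
| $p_i,\ a_i$ | Data weight and aggregation weight of node $i$ |
| $\tau_i,\ \eta_i,\ t_i$ | Iteration count, learning rate, run length $\eta_i\tau_i$ |
| $\beta,\ \delta_i,\ R$ | Smoothness, gradient divergence, initial distance |
| $\mathcal E(K)$ | Worst-case loss after $K$ rounds |
| $f_H$ | Moreau envelope of $f$ at horizon $H$ |
| $\psi(H),\ \varepsilon(H)$ | Progress per round and error level at horizon $H$ |
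| $\Gamma,\ \Lambda$ | Error floor and logarithmic factor |

Table I lists the notation. Section II reviews earlier work, and Section III sets up the problem. Section IV contains the convergence results and the scheduling algorithm. Section V examines the sharpness of the results, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

S. Wang et al. [3] bound the loss of FL by comparing local runs with a centralized run, and they use the bound to tune a common count $\tau$ under a resource budget. The analysis of [1] carries this approach over to unequal counts. We also use a centralized comparison run.

For a common count, much sharper results are known. We quote them without gradient noise, for divergence $\delta$ and a tuned learning rate. Woodworth, Patel and Srebro [4] prove the rate $\beta R^2/(\tau K)+(\beta\delta^2R^4)^{1/3}K^{-2/3}$; see also [6]. Patel et al. [7] add the rate $\beta R^2/(\tau K)+\delta R/\sqrt K$. Lower bounds appear in [4], [5], [7]. M. Wang [8] finds the exact fixed-point bias for strongly convex quadratics when all nodes share one local update rule. These works do not treat unequal counts. For equal counts our theorem recovers the two quoted rates up to the factor $\Lambda$, and we claim no improvement on them.

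For unequal counts, J. Wang et al. [9] show that plain averaging optimizes a reweighted objective. They call this objective inconsistency, bound it by a $\chi^2$ distance between weights in the non-convex case, and propose the normalized method FedNova. Horváth et al. [10] and Fraboni et al. [11] give upper bounds for more general weights and amounts of local work. Pasechnyuk-Vilensky and Takáč [12] treat unequal counts on convex losses, using control variates and adaptive weights. To our knowledge, no earlier work gives upper and lower bounds that match for each unequal schedule.

Our proofs borrow two further ideas. Davis and Drusvyatskiy [13] use a Moreau envelope as a potential function, and envelopes of the local losses are standard in proximal FL [14]. We use a sequence of envelopes of the global loss, one for each scale of run length. Our hard instances are built, like those of [4], [5], [7], from low-dimensional blocks with linear tilts and a separate slowly converging quadratic coordinate. The new step is to distribute the nodes among the blocks according to their scales.

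## III. Preliminaries and Definitions

We introduce the losses (Section III-A), the algorithm (Section III-B) and the quantities to be determined (Section III-C).

### A. Loss Function

There are $N$ nodes with weights $p_i>0$ summing to one. The global loss is $F\triangleq\sum_ip_iF_i$ on $\mathbb R^d$.

*Assumption 1:* Each $F_i$ is convex and $\beta$-smooth. The function $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le R$, where $R>0$.

*Definition 1 (Gradient Divergence):* The number $\delta_i\ge0$ is an upper bound on $\|\nabla F_i(w)-\nabla F(w)\|$ over all $w$.

Write $f\triangleq F-F(w^*)$ and $h_i\triangleq F_i-F$. Then $h_i$ is $\delta_i$-Lipschitz and $\sum_ip_ih_i=0$. We may therefore assume that

$$p_i\delta_i\le\sum_{j\ne i}p_j\delta_j\quad\text{for all }i. \tag{2}$$

Indeed, at most one index can violate (2), and lowering its $\delta_i$ until equality holds does not change the class of losses.

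For $H>0$, the Moreau envelope of $f$ is

$$f_H(w)\triangleq\min_y\Big\{f(y)+\frac{\|w-y\|^2}{2H}\Big\}. \tag{3}$$

It is convex in $w$ and nonincreasing in $H$, and

$$0\le f_H\le f\le(1+\beta H)f_H . \tag{4}$$

For the last inequality, smoothness and $\|\nabla f\|^2\le2\beta f$ give $f(w)\le(\sqrt{f(y)}+\sqrt{\beta/2}\,\|w-y\|)^2$ for every $y$. The Cauchy–Schwarz inequality then gives (4).

### B. Federated Averaging With Unequal Counts

In round $k$, node $i$ starts from $w_k^{i,0}=w_k$ and computes

$$w_k^{i,\lambda}=w_k^{i,\lambda-1}-\eta_i\nabla F_i(w_k^{i,\lambda-1}),\qquad\lambda=1,\dots,\tau_i. \tag{5}$$

Gradients are exact, as in the analysis of [1]. The server then sets

$$w_{k+1}=w_k+\sum_ia_i\big(w_k^{i,\tau_i}-w_k\big). \tag{6}$$

Define the run lengths $t_i\triangleq\eta_i\tau_i$, and let $t_{\max}\triangleq\max_it_i$ and $\bar t\triangleq\sum_ia_it_i$. Put

$$\mu_i\triangleq\min\{1,8\beta t_i\},\qquad \kappa_i\triangleq\begin{cases}\mu_i,&\tau_i\ge2,\\0,&\tau_i=1.\end{cases}$$

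*Assumption 2:* The learning rates satisfy $0<\eta_i\le1/\beta$. The weights $a_i\ge0$ are not all zero, and $\sum_ia_i\mu_i\le1$.

The AAFL iteration is the case $a_i=p_i$, $\eta_i=\eta$. With $\bar\tau\triangleq\sum_ip_i\tau_i$, FedNova is the case $a_i=p_i\bar\tau/\tau_i$, $\eta_i=\eta$, which is covered when $8\beta\eta\bar\tau\le1$.

We work with one smoothness constant, $\beta=\max_i\beta_i$. The bound (1) is stated for $\eta\beta_i\le2$, whereas we use the range $\eta\beta\le1$ that [1] adopts when choosing schedules.

### C. Problem Formulation

Let $w^f$ minimize $F$ among $w_0,\dots,w_K$. For fixed $\beta$, $R$ and $(p_i,\delta_i,a_i,\eta_i,\tau_i)_i$, the worst-case loss is

$$\mathcal E(K)\triangleq\sup\big(F(w^f)-F(w^*)\big). \tag{7}$$

The supremum is over all dimensions, losses and initial points allowed by Assumption 1 and Definition 1. Always $\mathcal E(K)\le\beta R^2/2$. Assumption 2 and (2) are in force throughout.

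Our first goal is to determine $\mathcal E(K)$. Our second goal is the time-budget problem for the AAFL iteration. Suppose one iteration at node $i$ takes time $c_i>0$, one aggregation takes time $b\ge0$, and counts are capped at an integer $\hat\tau$. The problem is

$$\min_{K\ge1,\ 1\le\tau_i\le\hat\tau}\ \mathcal E(K)\qquad\text{s.t.}\quad K\big(\max_ic_i\tau_i+b\big)\le T. \tag{8}$$

## IV. Convergence Bounds and Schedule Selection

We first prove matching bounds on $\mathcal E(K)$. We then use them to solve (8) approximately and state the resulting algorithm.

### A. Convergence Analysis

Along a direction of curvature $1/H$, a run of length $t_i$ covers roughly the fraction $\min\{1,t_i/H\}$ of the distance to the minimum. The influence of a node thus depends on $H$, which we call the horizon. We measure a schedule at every horizon.

*Definition 2:* For $H\ge4/\beta$, let $\theta_i\triangleq\min\{1,t_i/H\}$ and

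$$\psi(H)\triangleq\sum_ia_i\theta_i,\qquad A(H)\triangleq H\psi(H),$$

$$M(H)\triangleq\min_{m\in\mathbb R}\sum_i\delta_i\big|a_i\min\{t_i,H\}-mp_i\big|,$$

$$D(s,H)\triangleq\sum_ia_i\kappa_it_i\delta_i\min\{s,\theta_i\delta_i\}.$$

Let $s(H)$ be the largest root $s\ge0$ of

$$A(H)s^2=sM(H)+D(s,H), \tag{9}$$

and set $\varepsilon(H)\triangleq Hs(H)^2$. Finally, define

$$\begin{gathered}\Gamma\triangleq\sup_{H\ge4/\beta}\min\Big\{\frac{R^2}H,\ \varepsilon(H)\Big\},\qquad H_K^*\triangleq\min\Big\{H\ge\frac4\beta:\ 2K\psi(H)\le1\Big\},\\ \Lambda\triangleq1+\big\lfloor\log_2\max\{1,\beta t_{\max}\}\big\rfloor.\end{gathered} \tag{10}$$

In (9), $As^2$ represents the progress of one round on a slope $s$. The terms $sM$ and $D$ represent the losses from objective inconsistency and from local drift.

Since $D(s,H)/s$ is nonincreasing in $s$, equation (9) has at most one positive root, and $sM+D\le As^2$ for all $s>s(H)$. The function $\psi$ is continuous and nonincreasing. Because $\theta_i\le\mu_i$, it satisfies $0<\psi(H)\le\min\{1,\bar t/H\}$.

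In the next two lemmas, $w$ is an arbitrary global model, $x_i$ is the result of the local run (5) from $w$, and $w^+$ is the next global model.

*Lemma 1:* For every node $i$ and all $y,z\in\mathbb R^d$,

$$\begin{aligned}2\langle x_i-w,z-y\rangle\le{}&\mu_i\|z-w\|^2-2t_i\big[f_{2t_i}(z)-f(y)+h_i(z)-h_i(y)\big]\\&+4\kappa_it_i\delta_i\min\{t_i\delta_i,\|z-y\|\}.\end{aligned} \tag{11}$$

*Proof:* We compare the local run with a centralized run, treating small and large $\beta t_i$ separately. See Appendix A. □

Lemma 1 evaluates every $h_i$ at the same two points, whatever the run lengths are. This lets us use $\sum_ip_ih_i=0$ although the nodes do not move in step.

*Lemma 2:* Let $H\ge4/\beta$, $H'=\min\{H/2,2t_{\max}\}$ and $\alpha=\psi(H)/8$. Then

$$(1-\alpha)f_H(w^+)+\alpha f_{H'}(w^+)\le f_H(w)+1600\,\alpha\,\varepsilon(H). \tag{12}$$

*Proof:* We apply Lemma 1 to the nodes with $t_i\le H/4$ and let the other nodes move the comparison point. See Appendix B. □

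Each round thus transfers a fraction of the potential to a finer envelope. Repeating the transfer gives the upper bound.

*Theorem 1:* Let $H_0>0$ and $H_{j+1}=\min\{H_j/2,2t_{\max}\}$, and let $J$ be the first index with $H_J\le4/\beta$. Then $J\le\Lambda$. If $K\ge16\sum_{j<J}1/\psi(H_j)$, then

$$F(w^f)-F(w^*)\le\frac{5R^2}{H_0}+16000\sum_{j<J}\varepsilon(H_j). \tag{13}$$

*Proof:* For $1\le j<J$ we have $4/\beta<H_j\le2^{2-j}t_{\max}$, so $2^j<\beta t_{\max}$. Hence $J\le\Lambda$.

For the analysis only, define a random index with $j_0=0$. Given $j_k=j<J$, let $j_{k+1}=j+1$ with probability $\psi(H_j)/8$, and $j_{k+1}=j$ otherwise. Let $n$ be the first time at which $j_n=J$. By Lemma 2,

$$Z_k=f_{H_{j_k}}(w_k)+1600\sum_{j=j_k}^{J-1}\varepsilon(H_j),$$

stopped at time $n$, is a nonnegative supermartingale. Since $\mathbb En=8\sum_{j<J}1/\psi(H_j)\le K/2$, we have $\Pr(n\le K)\ge1/2$. Therefore

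$$\frac12\min_{k\le K}f_{H_J}(w_k)\le\mathbb EZ_{\min\{n,K\}}\le Z_0\le\frac{R^2}{2H_0}+1600\sum_{j<J}\varepsilon(H_j).$$

Finally, $f\le5f_{H_J}$ by (4). □

The next lemma shows that each level $\varepsilon(H)$ is attained up to a constant.

*Lemma 3:* For every $H\ge4/\beta$ there are admissible losses, with $w_0=w^*$, such that $f(w_k)\ge10^{-13}\varepsilon(H)$ for all $k\ge1/(2\psi(H))$.

*Proof:* One coordinate realizes the inconsistency term. The drift term is realized by one coordinate for each dyadic range of $\theta_i\delta_i$. See Appendix C. □

We can now state the main result. We have not tried to optimize numerical constants.

*Theorem 2:* There is a universal constant $C$ such that, for all parameters and all $K\ge1$,

$$\mathcal E(K)\ge\frac1C\Big(\frac{R^2}{H_K^*}+\Gamma\Big), \tag{14}$$

$$\mathcal E(32\Lambda K)\le C\Big(\frac{R^2}{H_K^*}+\Lambda\Gamma\Big). \tag{15}$$

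If $K\ge64\Lambda t_{\max}/\bar t$, then (15) also holds with $\mathcal E(K)$ on the left.

*Proof:* We begin with (14). Fix $H\ge4/\beta$. Give all nodes the scalar loss $x^2/(2H)$, and start at $x=R$. Since $1-(1-\eta_i/H)^{\tau_i}\le\theta_i$, each round multiplies $x$ by at least $1-\psi(H)$. For $k\le1/(2\psi(H))$, Bernoulli's inequality then gives $x\ge R/2$, so the gap is at least $R^2/(8H)$. The choice $H=H_K^*$ yields $\mathcal E(K)\ge R^2/(8H_K^*)$.

For general $H$, append this coordinate to the instance of Lemma 3. The new coordinate keeps the gap large up to round $1/(2\psi(H))$, and the other coordinates do so afterwards. Hence $\mathcal E(K)\ge10^{-13}\min\{R^2/H,\varepsilon(H)\}$ for all $K$. Taking the supremum over $H$ proves (14).

For (15), apply Theorem 1 with $H_0=\min\{H_K^*,R^2/(2\Gamma)\}$, reading $R^2/0$ as $\infty$. For $j<J$ we have $R^2/H_j>\Gamma$, so $\varepsilon(H_j)\le\Gamma$ by (10). If $J\ge1$, then $H_K^*>4/\beta$, so $\psi(H_j)\ge\psi(H_K^*)=1/(2K)$. Thus $32\Lambda K$ rounds suffice, and the right side of (13) is at most $5R^2/H_K^*+10\Gamma+16000\Lambda\Gamma$.

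For the last claim, take $H_0=\min\{K\bar t/32,R^2/(2\Gamma)\}$. Note that $K\bar t/32\ge t_{\max}$. If $J\ge1$, then $1/\psi(H_0)\le K/32$, and $1/\psi(H_j)\le2t_{\max}/\bar t$ for $1\le j<J$. So Theorem 1 applies with $K$ rounds and gives $\mathcal E(K)\le160R^2/(K\bar t)+16010\Lambda\Gamma$. Combine this with $\mathcal E(K)\le\beta R^2/2$ and $H_K^*\le\max\{4/\beta,2K\bar t\}$. □

For moderate run lengths the logarithms disappear and the formula simplifies. We write $\asymp$ for equality up to universal constant factors, and define

$$\Psi(L)\triangleq\frac1{\bar t}\Big[L\min_m\sum_i\delta_i|a_it_i-mp_i|+\sum_ia_i\kappa_it_i\delta_i\min\{L,t_i\delta_i\}\Big]. \tag{16}$$

*Corollary 1:* If $\beta t_{\max}\le4$, then for all $K\ge1$,

$$\mathcal E(K)\asymp\min\Big\{\beta R^2,\ \frac{R^2}{\bar tK}+\Psi(R)\Big\}. \tag{17}$$

For the AAFL iteration this reads $\mathcal E(K)\asymp\min\{\beta R^2,G\}$, where

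$$G\triangleq\frac1{\bar\tau}\Big[\frac{R^2}{\eta K}+R\min_m\sum_ip_i\delta_i|\tau_i-m|+\sum_ip_id_i(\tau_i)\Big] \tag{18}$$

and $d_i(\tau)\triangleq\beta\eta\,\tau(\tau-1)\,\delta_i\min\{R,\eta\tau\delta_i\}$.

*Proof:* Every $H\ge4/\beta$ now satisfies $H\ge t_{\max}$. Hence $A(H)=\bar t$ and $H_K^*=\max\{4/\beta,2K\bar t\}$. With $L=Hs(H)$, equation (9) becomes $\varepsilon(H)=L^2/H=\Psi(L)$. Moreover, $L\ge R$ exactly when $\Psi(R)\ge R^2/H$.

Whether or not $L\ge R$, it follows that $\min\{R^2/H,\varepsilon(H)\}\le\Psi(R)$. If $\Psi(R)>0$, the choice $H=\max\{4/\beta,R^2/\Psi(R)\}$ gives $L\ge R$. Therefore $\Gamma=\min\{\beta R^2/4,\Psi(R)\}$, and (14) gives the lower bound in (17).

For the upper bound, note that $\Lambda\le3$. If $K\ge96$, use (15) with $\lfloor K/96\rfloor$ in place of $K$. If $K<96$, then $\mathcal E(K)\le\beta R^2/2$ suffices, because $\bar t=A(4/\beta)\le4/\beta$. Formula (18) follows from $\kappa_i\asymp\beta\eta(\tau_i-1)$. □

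The minimizing $m$ in (18) is a median of the counts under the weights $p_i\delta_i$. Unlike (1), the bound (18) has no floor when all $\tau_i=1$. For normalized methods, in which $a_it_i$ is proportional to $p_i$, the first term of (16) vanishes and the second gives their worst-case drift.

### B. Approximate Solution to (8)

Assume that (8) is feasible and that $\beta\eta\hat\tau\le4$. Order the nodes so that $\delta_1\le\dots\le\delta_N$. For a given $K$, the constraints say that

$$1\le\tau_i\le u_i(K)\triangleq\min\{\hat\tau,\lfloor(T/K-b)/c_i\rfloor\}.$$

For integers $0\le n\le N$ and $1\le m\le\hat\tau$, define the *threshold schedule*

$$\tau_i=\begin{cases}u_i(K),&i\le n,\\ \min\{u_i(K),m\},&i>n.\end{cases} \tag{19}$$

Nodes of low divergence use all the available time. The other nodes share a common target $m$.

*Theorem 3:* A feasible threshold schedule that minimizes $G$ over $(K,n,m)$ has worst-case loss within a universal constant factor of the optimum of (8).

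*Proof:* For $m\in\{1,\dots,\hat\tau\}$, put

$$\widetilde G=\frac1{\bar\tau}\Big[\frac{R^2}{\eta K}+R\sum_ip_i\delta_i|\tau_i-m|+\sum_ip_id_i(m)\Big].$$

On $[1,\hat\tau]$, the function $d_i$ is Lipschitz with constant $3\beta\eta\hat\tau R\delta_i\le12R\delta_i$. The median in (18) can be taken to be one of the $\tau_i$. Hence $G\le13\widetilde G$ for every $m$, and $\min_m\widetilde G\le13G$.

Let $g$ be the minimum of $\widetilde G$ over all feasible schedules and all $m$. Fix the values of $K$ and $m$ at a minimizer. Then $\bar\tau(\widetilde G-g)$ has minimum zero over $1\le\tau_i\le u_i(K)$. Up to an additive constant, it equals

$$\sum_ip_i\big(R\delta_i|\tau_i-m|-g\tau_i\big).$$

The $i$th term is minimized at $u_i(K)$ if $R\delta_i\le g$, and at $\min\{u_i(K),m\}$ otherwise. So some threshold schedule has $\widetilde G=g$, and its value of $G$ is at most $169$ times the minimum of $G$. Corollary 1 completes the proof. □

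### C. Scheduling Algorithm

Both $G$ and $\widetilde G$ decrease in $K$, so only the largest feasible $K$ for each schedule matters. This gives the following procedure.

**Algorithm 1** Procedure at the Parameter Server

**Input:** $T,b,\eta,\beta,R,\hat\tau$ and $(c_i,p_i,\delta_i)_i$

1. List the values $K=\lfloor T/(c_j\lambda+b)\rfloor$ for $1\le j\le N$ and $1\le\lambda\le\hat\tau$. Keep those with $K\ge1$ and all $u_i(K)\ge1$.
2. For each such $K$ and each pair $(n,m)$, evaluate (18) on the schedule (19).
3. Return the schedule and the value of $K$ with the smallest $G$.

The algorithm examines at most $N(N+1)\hat\tau^2$ schedules, whereas exhaustive search examines $\hat\tau^N$.

## V. Performance Analysis

Three analytical examples show why Theorem 2 has the form it does.

### A. The Logarithm in the Number of Rounds

Take two nodes with $a_i=p_i=1/2$, $\delta_i=0$, $\eta=1/(2\beta)$ and counts $(1,\tau)$. Let both losses equal $\beta x^2/2$ on $[-R,R]$, continued linearly outside, and let $w_0=R$. The slow node alone forces $w_{k+1}\ge w_k/4$, so

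$$F(w^f)-F(w^*)\ge16^{-K}\beta R^2/2\quad\text{for every }\tau.$$

In (1) we have $B_\tau=0$ and $\omega=R^{-2}$. Its right side is $\beta R^2\sqrt{4/(3K\bar\tau)}$, which tends to zero as $\tau\to\infty$. Thus (1) cannot hold without a restriction on the counts.

Here $\Gamma=0$ and $H_1^*\ge\tau/(2\beta)$. Reaching the loss $CR^2/H_1^*$ takes at least $\log_{16}(\tau/(4C))$ rounds, which is of order $\Lambda$ as $\tau\to\infty$. So the factor $\Lambda$ on the left of (15) is needed.

### B. A Fast Node Does Not Remove the Drift of Slow Nodes

Take three nodes with $a_i=p_i=1/3$, divergences $(\delta,\delta,0)$, and run lengths $t_1=t_2=t\ge4/\beta$ and $t_3\ge t$. The single-scale expression $\Psi(R)$ tends to zero as $t_3\to\infty$.

At $H=t$, however, we have $A=t$, $M=0$ and $s(H)=2\delta/3$. By (14), $\mathcal E(K)\ge C^{-1}\min\{R^2/t,4t\delta^2/9\}$ for all $K$ and $t_3$. So (17) does not extend to long runs, and the intermediate horizons in (10) matter.

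### C. The Logarithm in the Error Floor

Let $\beta=\eta_i=1$. For $j=1,\dots,n$, take two nodes with $\tau_i=16^j$, $\delta_i=4^{-j}$ and $a_i=2^{-j-1}$. Let $p_i$ be proportional to $a_it_i$, and let $R^2=n16^n$. Then $\Lambda=4n+1$.

Since $t_i\delta_i^2=1$, we have $D\le A/H$, and so $s(H)\le M/A+H^{-1/2}$. For $H\ge16^n$ we have $M=0$. For $4\le H\le16^n$ we have $A\ge H^{3/4}/2$, and the choice $m=0$ gives $M\le\sum_j8^{-j}\min\{16^j,H\}=O(H^{1/4})$. Hence $\Gamma=O(1)$.

Now set all divergences to zero except those of pair $j$, and take $H=16^j$. Then $A\le3\cdot8^j$ and $D=2^j\min\{s,4^{-j}\}$, so $\varepsilon(H)\ge1/9$. Place the $n$ resulting instances of Lemma 3 in separate blocks of coordinates. Each node differs from $F$ in only one block, so the combined instance is admissible for the original divergences.

Append the quadratic coordinate from the proof of Theorem 2, with $H=16^n$. This gives $\mathcal E(K)\ge10^{-13}n/9$ for all $K$. So, for general aggregation weights, the factor $\Lambda$ on the right of (15) is needed too.

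## VI. Conclusion and Future Work

We have characterized the worst-case loss of FL with unequal numbers of local iterations on smooth convex losses. The characterization is exact up to constants when $\beta t_{\max}\le4$, and up to logarithms in general. In the first regime it yields a near-optimal threshold schedule under a time budget.

For long runs, Section V shows that a characterization up to constants would need a finer formula than (10). Matching bounds for noisy gradients, and for schedules that change between rounds, are also left open.

## Appendix A
## Proof of Lemma 1

We drop the index $i$ from $t,\eta,\tau,\delta,\mu,\kappa$ and $x$, and put $r=\|z-y\|$.

We first recall some standard facts (see, e.g., [15]). Let $\Phi$ be convex and $\beta$-smooth. Adding the convexity and smoothness inequalities gives, for all $u,y,z$,

$$\langle\nabla\Phi(u),z-y\rangle\ge\Phi(z)-\Phi(y)-\tfrac\beta2\|z-u\|^2. \tag{20}$$

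For $u^+=u-\eta\nabla\Phi(u)$, the case $z=u^+$ gives $\|u^+-y\|^2\le\|u-y\|^2-2\eta(\Phi(u^+)-\Phi(y))$. In particular $\Phi(u^+)\le\Phi(u)$. So the endpoint $\xi$ of $\tau$ steps from $w$ satisfies

$$\|\xi-y\|^2\le\|w-y\|^2-2t\big(\Phi(\xi)-\Phi(y)\big). \tag{21}$$

The map $u\mapsto u^+$ is also nonexpansive. Let $x^\lambda$ and $v^\lambda$ be the iterates from $w$ with learning rate $\eta$ on $F_i$ and on $F$, respectively. Write $v=v_i=v^\tau$. By induction,

$$\|x^\lambda-v^\lambda\|\le\lambda\eta\delta\le t\delta. \tag{22}$$

*Case 1: $\tau=1$.* Apply (20) with $\Phi=F_i$ and $u=w$. Then (11) follows from $\beta t\le\mu$ and $f\ge f_{2t}$.

*Case 2: $\tau\ge2$ and $8\beta t\le1$.* Here $\mu=\kappa=8\beta t$. Put $\ell_\lambda=\|z-x^\lambda\|$. Using either (20), or convexity at $z$ together with smoothness, we get

$$\langle\nabla F_i(x^\lambda),z-y\rangle\ge F_i(z)-F_i(y)-\beta\min\{\ell_\lambda^2/2,\ \ell_\lambda r\}.$$

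By nonexpansiveness, a centralized run of at most $\tau$ steps from $z$ moves at most $t\|\nabla f(z)\|$, and it stays within $\|z-w\|$ of the centralized run from $w$. With (22), this gives $\ell_\lambda\le q+t\delta$, where $q=\|z-w\|+t\|\nabla f(z)\|$. Considering $q\ge t\delta$ and $q<t\delta$ separately,

$$\min\{\ell_\lambda^2/2,\ \ell_\lambda r\}\le2q^2+2t\delta\min\{t\delta,r\}.$$

Since $x-w=-\eta\sum_{\lambda<\tau}\nabla F_i(x^\lambda)$, summation gives

$$\begin{aligned}2\langle x-w,z-y\rangle\le{}&-2t\big(F_i(z)-F_i(y)\big)+\mu\|z-w\|^2\\&+t^2\|\nabla f(z)\|^2+\tfrac12\kappa t\delta\min\{t\delta,r\}.\end{aligned}$$

Testing (3) at the point $z-t\nabla f(z)$ shows that $f_{2t}(z)\le f(z)-\frac t2\|\nabla f(z)\|^2$. This absorbs the gradient term and proves (11).

*Case 3: $\tau\ge2$ and $8\beta t>1$.* Here $\mu=\kappa=1$. By (21),

$$\begin{aligned}2\langle x-w,z-y\rangle&=\|z-w\|^2+\|x-y\|^2-\|w-y\|^2-\|x-z\|^2\\&\le\|z-w\|^2-2t\big(F_i(x)-F_i(y)\big)-\|x-z\|^2.\end{aligned}$$

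We have $2t(h_i(z)-h_i(x))\le\frac12\|x-z\|^2+2t^2\delta^2$ and $f(x)+\|x-z\|^2/(4t)\ge f_{2t}(z)$. So (11) holds with its last term replaced by $2t^2\delta^2$.

The same computation for the centralized run gives

$$2\langle v-w,z-y\rangle\le\|z-w\|^2-2t\big(f_{2t}(z)-f(y)\big).$$

Replacing $v$ by $x$ costs at most $2t\delta r$, by (22). Inserting $h_i(z)-h_i(y)$ costs at most another $2t\delta r$. So (11) also holds with its last term replaced by $4t\delta r$. The smaller of the two bounds proves the lemma. □

## Appendix B
## Proof of Lemma 2

Fix $s>s(H)$ and write $D=D(s,H)$, so that $sM+D\le As^2$. Let $y$ attain the minimum in $f_H(w)$.

Call node $i$ *long* if $t_i>H/4$, and *short* otherwise. A long node has $t_i>1/\beta$, so $\tau_i\ge2$, $\mu_i=\kappa_i=1$ and $\theta_i>1/4$. A short node has $2t_i\le H'$ and $\mu_i\ge4\theta_i$. Put $W=\sum_{\rm long}a_i$ and $\psi_0=\sum_{\rm short}a_i\theta_i$. Then

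$$\psi\le\psi_0+W,\qquad4\psi_0\le1-W. \tag{23}$$

For a long node, let $\xi_i=x_i$ if $\theta_i\delta_i\le s$, and let $\xi_i$ be the centralized endpoint $v_i$ otherwise. Define

$$y_i=y+\theta_i(\xi_i-y),\qquad z=w^+-\sum_{\rm long}a_i(y_i-y),\qquad r=\|z-y\|,$$

$$\chi=\max\Big\{1,\frac r{Hs}\Big\},\qquad U=f(y)+\frac{r^2}{2H}+\sum_{\rm long}a_i\big(f(y_i)-f(y)\big).$$

*Step 1: long nodes.* We claim that every long node satisfies

$$\begin{aligned}&2\langle x_i-y_i+y-w,z-y\rangle+2H\big(f(y_i)-f(y)\big)\\&\qquad\le\|z-w\|^2-\frac{r^2}4+4\chi Ht_i\delta_i\min\{s,\theta_i\delta_i\}.\end{aligned} \tag{24}$$

Let $\zeta=\delta_i$ if $\theta_i\delta_i\le s$, and $\zeta=0$ otherwise. Apply (21) to the run ending at $\xi_i$, and use $2t_i\zeta\|\xi_i-y\|\le\frac14\|\xi_i-y\|^2+4t_i^2\zeta^2$. This gives

$$2t_i\big(f(\xi_i)-f(y)\big)+\tfrac34\|\xi_i-y\|^2\le\|w-y\|^2+4t_i^2\zeta^2.$$

Multiply by $\theta_iH/t_i\le1$. Convexity gives $f(y_i)-f(y)\le\theta_i(f(\xi_i)-f(y))$. If $t_i\ge H$, then $\xi_i=y_i$. If $t_i<H$, the multiplier is $1$ and $\|\xi_i-y_i\|\le\frac34\|\xi_i-y\|$. In both cases,

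$$2H\big(f(y_i)-f(y)\big)+\tfrac43\|\xi_i-y_i\|^2\le\|w-y\|^2+4Ht_i\theta_i\zeta^2.$$

Combine this with

$$2\langle\xi_i-y_i,z-y\rangle\le\tfrac43\|\xi_i-y_i\|^2+\tfrac34r^2,$$

$$2\langle y-w,z-y\rangle=\|z-w\|^2-\|w-y\|^2-r^2.$$

If $\theta_i\delta_i\le s$, this proves (24). Otherwise $\zeta=0$, and the remaining term is $2\langle x_i-v_i,z-y\rangle\le2t_i\delta_ir\le2\chi Ht_i\delta_is$. So (24) holds in this case too.

*Step 2: summation over the nodes.* We have

$$z-w=\sum_{\rm short}a_i(x_i-w)+\sum_{\rm long}a_i(x_i-y_i+y-w),$$

$$r^2-\|w-y\|^2=2\langle z-w,z-y\rangle-\|z-w\|^2.$$

Use (24) for the long nodes. Use (11) for the short nodes, noting that $f_{2t_i}\ge f_{H'}$ and $\min\{t_i\delta_i,r\}\le\chi H\min\{\theta_i\delta_i,s\}$. The total coefficient of $\|z-w\|^2$ is $\sum_ia_i\mu_i-1\le0$. Dividing by $2H$ gives

$$U-f_H(w)\le-\psi_0\big(f_{H'}(z)-f(y)\big)-\frac{Wr^2}{8H}+\frac SH+2\chi D, \tag{25}$$

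where $S=-\sum_{\rm short}a_it_i(h_i(z)-h_i(y))$.

To bound $S$, add and subtract the long nodes with coefficients $a_iH\theta_i$. Then $\sum_ip_ih_i=0$ gives

$$S\le r\Big(M+\sum_{\rm long}a_iH\theta_i\delta_i\Big).$$

If $\theta_i\delta_i\le s$, then $H\theta_i\delta_i\le Hs\le4H\theta_is$. Otherwise $H\theta_i\delta_i\le t_i\delta_i$, and node $i$ contributes $a_it_i\delta_is$ to $D$. Hence $S\le r(M+4As+D/s)\le5Asr$. Also $2\chi D\le2\psi Hs^2+2\psi sr$.

Define the nonnegative quantities

$$X=f(y)+\frac{r^2}{2H}-f_H(z),\qquad Y=f_{H'}(z)-f_H(z).$$

Then $f_{H'}(z)-f(y)=Y-X+r^2/(2H)$. By (23), (25) and $7sr\le r^2/(16H)+196Hs^2$,

$$U\le f_H(w)+\psi_0(X-Y)-\frac{\psi r^2}{16H}+198\,\psi Hs^2. \tag{26}$$

*Step 3: conclusion.* Let $V$ denote the left side of (12).

Suppose there is no long node. Then $z=w^+$, $\psi_0=\psi$ and $V=U-X+\alpha Y$. Since $\alpha\le\psi\le1$, inequality (26) gives $V\le f_H(w)+198\psi Hs^2$.

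Suppose there is a long node. Then $H'=H/2$ and

$$w^+=(1-W)z+\sum_{\rm long}a_i(y_i+z-y).$$

Use convexity of the envelopes, and test (3) at the points $y$ and $y_i$. This gives

$$f_H(w^+)\le U-(1-W)X,\qquad f_{H/2}(w^+)\le U+\frac{r^2}{2H}.$$

By (23), $(1-\alpha)(1-W)\ge\psi_0$. Thus $V\le U-\psi_0X+\psi r^2/(16H)$, and (26) again gives $V\le f_H(w)+198\psi Hs^2$.

Finally, let $s\downarrow s(H)$ and use $198\psi\le1600\alpha$. □

## Appendix C
## Proof of Lemma 3

Fix $H$. We may assume that $s=s(H)>0$.

The instance is a sum of scalar blocks, one per coordinate, each started at $0$. A block has a slope $\sigma>0$ and tilts $e_i$ with $|e_i|\le\delta_i$ and $\sum_ip_ie_i=0$. Node $i$ has the loss $\phi(x)-e_ix$, where

$$\phi(0)=0,\qquad\phi'(x)=\min\{\beta x,\sigma\}.$$

These losses are convex and $\beta$-smooth. Their weighted average is $\phi$, which is minimized at $0$. A sum of blocks is admissible if the vector of tilts of each node $i$ has norm at most $\delta_i$.

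By linear programming duality and symmetry, the sum $\sum_ia_iH\theta_ie_i$ ranges over exactly $[-M,M]$ as the tilts of one block vary.

Let $x_i(w)$ be the endpoint of the local run from $w$ in a block. Define the surplus $g_i(w)$ by

$$x_i(w)-w=H\theta_i(e_i-\sigma)-\theta_iw+g_i(w). \tag{27}$$

*Lemma 4:* For $w\ge0$ we have $g_i(w)\ge0$. Moreover, $g_i(w)\ge\kappa_it_i\delta_i/100$ in each of the following cases:

- (a) $t_i\ge2H$ and $e_i=\delta_i\ge2\sigma$;
- (b) $t_i<2H$, $\tau_i\ge2$, $e_i=-\delta_i$ and $w\le H\theta_i\delta_i/8$.

*Proof:* Since $\phi'\le\sigma$, we have $x_i(w)-w\ge t_i(e_i-\sigma)$. This gives $g_i\ge0$ when $t_i\le H$ or $e_i\ge\sigma$. In case (a) it gives $g_i\ge(t_i-H)(e_i-\sigma)\ge t_i\delta_i/4$.

A local step is a nondecreasing map that does not move the point $\min\{e_i,0\}/\beta$ to the left. Hence $x_i(w)\ge\min\{e_i,0\}/\beta$. If $t_i>H$ and $e_i<\sigma$, this is at least $H(e_i-\sigma)$, so again $g_i\ge0$. In case (b) with $t_i>H$, it gives $g_i\ge H\delta_i-\delta_i/\beta\ge3t_i\delta_i/8$.

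There remains case (b) with $t_i\le H$. Let $x^\lambda$ be the local iterates, and put $q=\eta_i\beta\sum_{\lambda<\tau_i}\max\{-x^\lambda,0\}$. Then

$$g_i\ge\eta_i\sum_{\lambda<\tau_i}\big(\sigma-\phi'(x^\lambda)\big)\ge q,\qquad x^\lambda\le w-\lambda\eta_i\delta_i+q.$$

If $q\ge t_i\delta_i/8$, we are done. Otherwise $x^\lambda\le-t_i\delta_i/4$ whenever $\tau_i/2\le\lambda<\tau_i$. There are $\lfloor\tau_i/2\rfloor\ge\tau_i/3$ such indices, so $q\ge\beta t_i^2\delta_i/12\ge\kappa_it_i\delta_i/96$. □

*Lemma 5:* Suppose that $\ell>0$ and that, for all $w\in[0,\ell]$,

$$\sum_ia_iH\theta_ie_i+\sum_ia_ig_i(w)\ge A\,(\sigma+\ell/H). \tag{28}$$

Then the block satisfies $\phi(w_k)\ge\ell\min\{\beta\ell,\sigma\}/18$ for all $k\ge1/(2\psi)$.

*Proof:* Each local step has difference quotients in $[1-\eta_i\beta,1]$. So $w-x_i(w)$ has difference quotients in $[0,\min\{1,\beta t_i\}]\subseteq[0,\mu_i]$. By Assumption 2, the server map $w\mapsto w^+$ is nondecreasing.

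By (27) and (28), $w^+\ge(1-\psi)w+\psi\ell$ on $[0,\ell]$. Induction and monotonicity give $w_k\ge\ell(1-(1-\psi)^k)$. For $k\ge1/(2\psi)$ this is at least $\ell/3$. Finally, $\phi$ is increasing on $[0,\infty)$, and $\phi(x)\ge x\phi'(x)/2$ there because $\phi'$ is concave. □

*Proof of Lemma 3:* Let $\gamma=10^{-5}$.

*Case 1: $M\ge\gamma As$.* Use one block, with tilts satisfying $\sum_ia_iH\theta_ie_i=M$. Take $\sigma=M/(2A)$ and $\ell=H\sigma$. Then (28) holds, and Lemma 5 gives a gap of at least $H\sigma^2/18\ge\gamma^2\varepsilon(H)/72$.

*Case 2: $M<\gamma As$.* By (9), $D(s,H)\ge As^2/2$. Put $u=\gamma s$ and $\pi_i=a_i\kappa_it_i\delta_i$. Then

$$\sum_i\pi_i\min\{u,\theta_i\delta_i\}=D(u,H)\ge\gamma D(s,H)\ge Asu/2.$$

We first select a set of nodes whose tilts the other nodes can balance. Give node $i$ the mass $p_i\delta_i$. Split the nodes into three sets: the longest initial segment with at most half the total mass, the next node, and the rest. By (2), each set has at most half the total mass. Split each set again according to whether $t_i\ge2H$. One of the six resulting sets, $P$, satisfies

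$$\sum_{i\in P}\pi_i\min\{u,\theta_i\delta_i\}\ge Asu/12.$$

Next we group the nodes of $P$ by scale. For $n\ge0$, let $u_n=2^{-n}u$ and

$$P_n=\big\{i\in P:\ \pi_i>0,\ u_n\le\min\{u,\theta_i\delta_i\}<2u_n\big\},\qquad\nu_n=\frac1{400A}\sum_{i\in P_n}\pi_i.$$

Then $400\sum_nu_n\nu_n\ge su/24$. Call $n$ *good* if $\nu_n\ge u_n+M/A$. The other indices contribute at most $400(2uM/A+\frac43u^2)\le su/48$ to this sum. Hence

$$\sum_{n\text{ good}}u_n\nu_n\ge\frac{su}{19200}. \tag{29}$$

We create one block for each good $n$; there are finitely many. Let $\varsigma=1$ if the nodes of $P$ have $t_i\ge2H$, and $\varsigma=-1$ otherwise. In block $n$, set

$$e_i=\begin{cases}\varsigma\delta_i,&i\in P_n,\\[2pt]0,&i\in P\setminus P_n,\\[2pt]-\varsigma\delta_i\,\dfrac{\sum_{j\in P_n}p_j\delta_j}{\sum_{j\notin P}p_j\delta_j},&i\notin P.\end{cases}$$

In every block, $\sum_ip_ie_i=0$. Since $P$ has at most half the mass, the absolute tilts of node $i$ sum to at most $\delta_i$ over all blocks. So the instance is admissible.

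Choose the slope and target of block $n$ as

$$(\sigma,\ell)=\begin{cases}(u_n/2,\ H\nu_n),&\varsigma=1,\\(\nu_n,\ Hu_n/8),&\varsigma=-1.\end{cases}$$

Every $i\in P_n$ has $\tau_i\ge2$ and $\theta_i\delta_i\ge u_n$, so case (a) or (b) of Lemma 4 applies to it on $[0,\ell]$. The left side of (28) is therefore at least $-M+4A\nu_n\ge3A\nu_n$. Its right side is at most $2A\nu_n$. So Lemma 5 applies. Whenever $\beta\ell\ge\sigma$, it shows that block $n$ has a gap of at least $Hu_n\nu_n/144$.

It remains to check the condition $\beta\ell\ge\sigma$. For $\varsigma=1$, it follows from $\beta H\ge4$ and $\nu_n\ge u_n$. For $\varsigma=-1$ and $n\ge1$, every $i\in P_n$ has

$$t_i\delta_i\le2H\theta_i\delta_i\le4Hu_n,\qquad\kappa_i\le8\beta H\theta_i.$$

Thus $\sigma=\nu_n\le32\beta Hu_n/400\le\beta\ell$.

The only possible exception is $\varsigma=-1$ and $n=0$. If that block is present and has $\beta\ell<\sigma$, then it alone has a gap of at least

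$$\beta\ell^2/18\ge Hu^2/288=\gamma^2\varepsilon(H)/288.$$

Otherwise, by (29), the gaps of the blocks add up to at least $\gamma\varepsilon(H)/(144\cdot19200)$. In every case, the gap is at least $10^{-13}\varepsilon(H)$ for all $k\ge1/(2\psi)$. □

For fixed $K$, each scalar loss in our constructions can be continued linearly outside a bounded interval containing $0$ and all iterates. The lower bounds therefore also hold for Lipschitz losses, provided the constants $\rho_i$ are large enough.
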